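# The Optimal Trade-off in Private Byzantine-Resilient Non-Convex Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $n\ge2$ agents can learn a smooth non-convex model in high dimension $d$ when their messages must be private and a fraction $\beta\le1/10$ of them is Byzantine. For normalized losses, and up to logarithms, the optimal squared gradient norm is
$$\sqrt{\frac{d}{n\rho}}+\beta+\frac{\beta^2}{\rho}\qquad\text{and}\qquad\Big(\frac{d}{nm^2\varepsilon^2}\Big)^{2/3}+\beta^2+\frac{\beta^2}{m^2\varepsilon^2},$$
capped at one. The first rate holds under $\rho$-concentrated geo-privacy, and the second under $(\varepsilon,\delta)$-differential privacy with $m$ records per agent. The main result is the lower bound for the leading terms. It holds for every interactive protocol with unlimited computation and communication, even with two agents and no attacker. It exceeds the previously known mean-estimation bound by a polynomial factor, so non-convexity itself costs privacy. The Byzantine terms, in contrast, are those of a one-dimensional convex problem.

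## 1 INTRODUCTION

In distributed machine learning (DML), agents train a common model without pooling their data. Their messages can still expose those data, and some agents may send false messages. The usual defense adds noise to each message and aggregates robustly. Both steps reduce accuracy.

Liu *et al.* [1] sought a better balance for non-convex losses by changing the aggregation rule and replacing differential privacy (DP) with concentrated geo-privacy (CGP). They proposed time-varying, correlated noise as a further improvement. Results of this kind describe particular algorithms, and leave open whether an entirely different protocol could do much better. This paper identifies the best balance that any protocol can achieve.

### 1.1 Related Work

In **private non-convex optimization**, variance reduction gives a trusted curator with $m$ records a squared gradient norm of about $(d/m^2\varepsilon^2)^{2/3}$ [2, 3]. Lowy *et al.* [4] obtained $(d/nm^2\varepsilon^2)^{2/3}$ without a trusted server. The known lower bounds come from mean estimation and have exponent $1$ in place of $2/3$ [2]. For a curator, the exponential mechanism improves the upper bound in some regimes [5]. To our knowledge, no lower bound for unrestricted protocols has exceeded the mean-estimation rate.

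In **private Byzantine-resilient DML**, Allouah *et al.* [6] proved matching bounds for strongly convex losses and an upper bound for non-convex ones. Decentralized algorithms are analyzed in [1, 7]. Recent work treats user-level privacy [8], weaker assumptions [9] and generalization [10]. The heterogeneity lower bound is due to Karimireddy *et al.* [11]. Cheu *et al.* [12] showed that local privacy amplifies manipulation in non-interactive protocols.

Among **lower-bound techniques**, we borrow the idea of a chain of stages from Carmon *et al.* [13], and that of a table entry with a costly address from the cheat sheets of [14]. McGregor *et al.* [15] connected two-party privacy with information cost and randomness extraction. Fisher-information bounds under privacy appear in [16]. Our treatment of marks resembles the arguments of [17].

### 1.2 Main Contributions

- We prove that the leading terms in the abstract are unavoidable. This closes the gap between the exponents $2/3$ and $1$ for high-dimensional DP learning without a trusted server, including fully interactive local DP ($m=1$).
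- We give a matching Byzantine-resilient algorithm. Its joint privacy–resilience term does not grow polynomially with the number of iterations.
- We show that the DP lower bound also binds a trusted curator who uses only Gaussian-noised sums.

For normalized losses, the rates are established for $d\le n\rho\le d^3$ and for $d\le nm^2\varepsilon^2\le d^4$, respectively, up to logarithms in the upper limits.

Section 2 formulates the problem, Section 3 contains the results and proofs, and Section 4 concludes.

**Basic Notations:** The norm $\|\cdot\|$ is Euclidean, $[K]=\{1,\dots,K\}$, and $I$ is mutual information. The letters $c,C$ and the relations $\lesssim,\asymp$ refer to positive absolute constants. For datasets, $\|D-D'\|$ is the largest distance between corresponding records, as in [1].

**Definition 1** ($(\varepsilon,\delta)$-DP). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ whenever $D,D'$ differ in one record.

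**Definition 2** ($\rho$-CGP [18]). A mechanism $\mathcal M$ is $\rho$-CGP if, for all $D,D'$ and all $a>1$, the order-$a$ Rényi divergence between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $a\rho\|D-D'\|^2$.

## 2 PROBLEM FORMULATION

### 2.1 Network Model

There are $n\ge2$ agents. An unknown fixed set of at most $f=\beta n\le n/10$ agents is Byzantine, and the others are normal.

A *protocol* produces a public transcript $Z$ in finitely many rounds over a finite alphabet. Both may be arbitrarily large. Each entry is a fresh public coin or a message. A normal agent computes its messages from its dataset, its private coins and the preceding transcript. The final model $\hat x$ is a function of $Z$.

A protocol is *private* if $Z$ satisfies the chosen definition with respect to each normal agent's dataset, whatever the other agents and the public coins do.

As in [1], an eavesdropper may tap every link. Thus our lower bounds apply on every network topology. The algorithm uses public coins and broadcast. Broadcast can be supplied by an honest-but-curious relay, or by Byzantine agreement on a known $(2f+1)$-connected graph [19].

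### 2.2 Decentralized DML and Algorithm Design

Agent $i$ holds $D_i=(\xi_{i1},\dots,\xi_{im})$ and has loss $F_i(x)=\frac1m\sum_j\ell(x;\xi_{ij})$ on $\mathbb R^d$. Let $F$ be the average of $F_i$ over the normal agents. The goal is to make $\|\nabla F(\hat x)\|$ small.

Algorithm 1 combines private gradient differences [2, 4, 20] with random committees.

> **Algorithm 1.** Parameters: $\alpha,N,J,r,b,U,\sigma$. Start at $x=0$ and run $N$ epochs.
>
> **Selection phase.** Public coins put each agent in the committee $\mathcal S$ independently with probability $r$. An agent serves in at most $U$ epochs. The epoch then repeats the next two phases $J$ times.
>
> **Local phase.** At the first step, member $i$ posts $g_i=\nabla F_i(x)+\mathcal N(0,\sigma^2I_d)$. At later steps, with $x^-$ the previous iterate, it posts
> $$g_i\leftarrow g_i+\nabla F_i(x)-\nabla F_i(x^-)+\mathcal N(0,\sigma^2I_d/J).$$
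> **Aggregation phase.** Everyone computes $\hat g=\mathcal R((g_i)_{i\in\mathcal S})$ and sets $x\leftarrow x-(\alpha/L)\hat g/\|\hat g\|$. There is no move if $\hat g=0$.
>
> **Output** a uniformly random one of the $NJ$ query points.

Missing reports count as zero. Reports are rounded to a sufficiently large and fine finite grid. This preserves privacy and has an arbitrarily small effect on the bounds, so we suppress it.

### 2.3 The Aggregation Rule

Following the directional approach of [21], let $\mathrm{TM}(e)$ be the mean of the numbers $\langle e,g_i\rangle$ after the $b$ largest and $b$ smallest are deleted. Define
$$\mathcal R\in\arg\min_g\ \sup_{\|e\|=1}|\langle e,g\rangle-\mathrm{TM}(e)|.$$
For $b=0$ this is the ordinary mean.

Suppose at most $b$ members are Byzantine, and let $\mathcal S'$ be the normal members. Then $\mathrm{TM}(e)$ lies between the means of the $|\mathcal S|-2b$ smallest and the $|\mathcal S|-2b$ largest normal values. Hence, for every vector $\bar g$,
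$$\|\mathcal R-\bar g\|\le\frac{2}{|\mathcal S|-2b}\Big(\Big\|\sum_{i\in\mathcal S'}(g_i-\bar g)\Big\|+\max_{\mathcal U\subseteq\mathcal S',\,|\mathcal U|\le2b}\Big\|\sum_{i\in\mathcal U}(g_i-\bar g)\Big\|\Big).\tag{1}$$

## 3 MAIN RESULTS

We start with two standard lemmas (compare [15, 22, 23]).

**Lemma 1.** Let $X$ take values in a finite set $\Xi$, and let $Z$ have conditional laws $P_\xi$.

(a) If $\mathrm{KL}(P_\xi\|P_{\xi'})\le\varrho$ for all pairs, then $I(X;Z)\le\varrho$.

(b) If all pairs satisfy the inequality of Definition 1 with $\varepsilon\le1$, then $I(X;Z)\le C\varepsilon^2+2(\delta/\varepsilon)(1+\log|\Xi|)$.

*Proof.* Part (a) is convexity of KL. For (b), let $\bar P$ be the law of $Z$ and $t=P_\xi/\bar P$. Then $I(X;Z)=\mathbb E_X\mathbb E_{\bar P}[t\log t-t+1]$. The integrand is at most $C\varepsilon^2$ when $|\log t|\le2\varepsilon$.

The DP inequalities also hold between $P_\xi$ and $\bar P$. They bound both $\bar P(t<e^{-2\varepsilon})$ and $P_\xi(t>e^{2\varepsilon})$ by $2\delta/\varepsilon$. On the first event the integrand is at most $1$. On the second it is at most $t\log(1/\Pr[X=\xi])$. ∎

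**Lemma 2.** If $S=S(X)$ satisfies $\mathbb E\exp\langle e,S\rangle\le\exp(\nu\|e\|^2/2)$ for all vectors $e$, then $\mathbb E\|\mathbb E[S\mid Z]\|^2\le2\nu I(X;Z)$.

*Proof.* The variational formula for KL gives $\langle e,\mathbb E[S\mid z]\rangle\le\mathrm{KL}(P_{X|z}\|P_X)+\nu\|e\|^2/2$. Optimize over $e$ and average over $z$. ∎

**Assumption 1** (Smoothness and gap). Every $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2** (CGP setting, as in [1]). Records are Euclidean vectors, and $\nabla\ell(x;\cdot)$ is $L'$-Lipschitz. For every $x$, the average of $\|\nabla F_i(x)-\nabla F(x)\|^2$ over normal agents is at most $\tau^2$.

**Assumption 3** (DP setting). We have $\|\nabla\ell\|\le G$ everywhere, and $\varepsilon\le1$.

Each setting combines Assumption 1 with its own assumption. Its *optimal error* $\mathcal E$ is the infimum of the numbers $e$ with the following property. For every admissible loss, some private protocol achieves $\|\nabla F(\hat x)\|^2\le e$ with probability at least $3/4$, for all admissible datasets and all attacks.

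Put $s=s_0\sqrt{d/n}$, with the following notation.

| Setting | $s_0$ | $T_*$ | $H$ | $\Lambda_\delta$ |
|---|---|---|---|---|
| CGP | $L'/\sqrt\rho$ | $\sqrt{L\Delta}/s$ | $\beta\tau^2$ | $1$ |
| DP | $G/(m\varepsilon)$ | $(L\Delta/(Gs))^{2/3}$ | $\beta^2G^2$ | $\log(e/\delta)$ |

Here $s^2$ is the mean-estimation rate, and $T_*$ will be the extra factor caused by non-convexity. Throughout, we assume
$$T_*\ge1,\qquad L\Delta\le\tau^2\ \text{(CGP)},\qquad L\Delta\le G^2\ \text{(DP)}.\tag{2}$$
In the DP setting, (2) implies $sT_*\le G$.

### 3.1 Privacy Guarantee and Convergence Analysis

**Theorem 1** (Achievability). Let $\Lambda=C\log(2ndT_*)$. With suitable parameters, Algorithm 1 is private and gives
$$\mathcal E\lesssim\Lambda^2\Lambda_\delta\,(s^2T_*+\beta^2s_0^2)+H.$$
If $f=0$, the factor $\Lambda^2$ can be omitted.

*Proof.* Take $\alpha=s\sqrt{T_*}$ and $N=\lceil2T_*\rceil$. Take $J=1$ for CGP and $J=\lfloor G/\alpha\rfloor$ for DP. In both cases $NJ\alpha^2\ge L\Delta$. Set
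$$r=\min\Big\{1,\frac{d\Lambda}{\beta^2n}\Big\},\quad q=rn,\quad b=\lfloor2rf\rfloor,\quad U=\min\{N,2rN+\Lambda\},\quad\sigma^2=64U\Lambda_\delta s_0^2.$$

*Privacy.* Under CGP, each report costs $L'^2/(2\sigma^2)$, and these costs add [18].

Under DP, the first report of an epoch has sensitivity $2G/m$, and each later increment has sensitivity $2\alpha/m$. The total zero-concentrated privacy cost is therefore at most
$$\varrho=\frac{4UG^2}{m^2\sigma^2}=\frac{\varepsilon^2}{16\Lambda_\delta}.$$
This implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP [22], and hence $(\varepsilon,\delta)$-DP.

*Committees.* By Chernoff bounds, the following event $\mathcal G$ has probability at least $0.96$: every committee has at least $0.9q$ members and at most $b$ Byzantine members, and no agent is drawn more than $U$ times. On $\mathcal G$, inequality (1) applies with $|\mathcal S|-2b\ge q/2$. Take $\bar g=\nabla F(x)$ and split $g_i-\bar g$ into noise and heterogeneity.

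*Noise.* The accumulated noises are independent Gaussians with covariance at most $2\sigma^2I_d$. Apply Gaussian concentration and a union bound over at most $(n+1)^{2b}$ sets $\mathcal U$. The expected contribution to (1) is at most
$$C\sigma\big(\sqrt{d/q}+\beta\sqrt\Lambda\big)\lesssim\Lambda\sigma\sqrt{d/q}.$$
The factor $\Lambda$ is unnecessary if $f=0$. Also, $Ud/q\le2Nd/n+\beta^2$.

*Heterogeneity under CGP.* The query point is fixed before the committee is drawn. The first sum in (1) has second moment at most $(1-r)q\tau^2$. The maximum has mean at most $\tau\sqrt{2bq}$ by Cauchy–Schwarz. Since $q\ge1/\beta$ when $r<1$, the contribution is $O(\tau\sqrt\beta)$.

*Heterogeneity under DP.* The maximum is at most $4bG$. The first sum vanishes if $r=1$. Otherwise, the epoch stays in a ball of radius $G/L$ fixed before the committee is drawn. Apply Bernstein's inequality on a $(\beta G/L)$-net of this ball and a $1/2$-net of directions. The expected supremum of the first sum is at most $CG(\sqrt{qd\Lambda}+d\Lambda+\beta q)\lesssim\beta Gq$.

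Thus the error $\mathrm{err}=\|\hat g-\nabla F(x)\|$ at each step satisfies
$$\mathbb E[\mathrm{err}\cdot1_{\mathcal G}]\lesssim\Lambda\sqrt{\Lambda_\delta}\,(\alpha+\beta s_0)+\sqrt H.$$
By smoothness, a step decreases $F$ by at least $(\alpha/L)(\|\nabla F(x)\|-2\,\mathrm{err}-\alpha/2)$. Summing, the average gradient norm is at most $3\alpha/2$ plus twice the average error. Markov's inequality finishes the proof. ∎

**Remark 1.** We use no amplification by subsampling records. The factor claimed for it in [1, Theorem 3] is not valid for the distance $\|D-D'\|$. Consider $\ell=\frac L2\|x\|^2-L'\langle\xi,x\rangle$ and a dataset of identical records. Translating all records translates every minibatch gradient equally, so the divergence does not depend on the sampling rate.

### 3.2 A Landscape Whose Stationary Points Reveal a Secret

The hard loss has $T$ stages. Each stage has two cells, exactly one of which contains a marked key among $K$ possibilities. A $k$-dimensional hint gives the address of that key. Descent loads the hints into a workspace, finds the mark, and reuses the workspace for the next stage. This reuse lets a $d$-dimensional model demand about $dT$ units of information.

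Let $k$ exceed a sufficiently large absolute constant, and let $2\le K\le e^{k/40}$.

**Code.** There are disjoint sets $\mathcal C_1,\dots,\mathcal C_K\subset\{0,1\}^k$ whose words have pairwise Hamming distance at least $k/4$, and such that
$$\big|\mathbb E_{c\in\mathcal C_w}(-1)^{\langle c,e\rangle}\big|\le e^{-k/100}\quad\text{for all }w\text{ and all nonzero }e\in\{0,1\}^k.\tag{3}$$
Indeed, put $\lceil e^{k/40}\rceil$ random words in each set. By Hoeffding's inequality, the two requirements fail with probability at most $2e^{k/10-k/8}$ and $2^{k+1}K\exp(-e^{k/200}/2)$.

**Decoder.** Fix unit vectors $e_1,\dots,e_K\in\mathbb R^l$, with $l\le C\log K$, at pairwise distance at least $1$. Identify $\mathbb C^k$ with $\mathbb R^{2k}$ and put
$$\mathcal H_w=\{\theta\in\mathbb C^k:\ (\sqrt k\,|\theta_r|)_{r\le k}=\mathbf 1-c\text{ for some }c\in\mathcal C_w\}.$$
These sets lie in the unit ball and are at pairwise distance at least $1/2$.

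We use the following case of Wells' extension theorem [24]. If a function on a closed subset of a Hilbert space satisfies $|g(y)-g(y')|\le M\|y-y'\|^2/4$, then it has an extension with $M$-Lipschitz gradient, and that gradient vanishes on the subset.

Prescribe the value $1$ within distance $1/10$ of $\mathcal H_w$ and the value $0$ at distance at least $1/5$. Compose the extension with a smooth step to obtain $g_w$ with values in $[0,1]$. The supports of the $g_w$ are disjoint. Hence $\mathrm{Dec}=\sum_wg_we_w$ has norm at most $1$ and equals $e_w$ within distance $1/10$ of $\mathcal H_w$. Both $\mathrm{Dec}$ and its derivative are $C$-Lipschitz.

**Auxiliary functions.** In any dimension, define the following.

- $h(u)=\|u\|^2/2$ for $\|u\|\le2$, and $h(u)=2\|u\|-2$ otherwise.
- $\Pi$ is a smooth radial $1$-Lipschitz map with $\|\Pi\|\le3$ and second derivative at most $C$, equal to the identity for $\|u\|\le2$.
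- $\psi(u)=(1-4\|u\|^2)_+^3$. Then $\|\nabla\psi\|\le4$ everywhere, and $\|\nabla\psi\|\ge1/2$ where $\psi\in[1/5,9/10]$.
- $\iota:\mathbb R\to[0,1]$ is smooth, equal to $1$ below $1/3$ and to $0$ above $2/3$.

For $\|a\|\le1$ we have
$$\nabla h(u)-D\Pi(u)^\top a\quad\text{equals }u-a\text{ if }\|u\|\le2,\text{ and has norm at least }1\text{ otherwise.}\tag{4}$$

**The landscape.** The variable consists of workspaces $y_0,y_1\in\mathbb C^k$ and, for each cell $(t,j)\in[T]\times\{0,1\}$, a register $u_{tj}\in\mathbb R^l$ and a flag $\zeta_{tj}\in\mathbb R$. We call these its blocks. Define gates
$$\omega_t=\tfrac\pi2\,\iota(\zeta_{t0})\iota(\zeta_{t1}),\qquad\gamma_t=\sin^2\omega_t\prod_{t'<t}\cos^2\omega_{t'}.$$
They select the first stage with no raised flag. For hints $\theta_{tj}\in\mathbb C^k$ and marks $v_{tjw}\in\mathbb R$, let $\Phi(\cdot;\theta,v)=\Phi_0+\Phi_1+\Phi_2$, where
$$\begin{aligned}\Phi_0&=\sum_jh(y_j)+\sum_{t,j}\Big[Ah(\zeta_{tj})+\kappa h(u_{tj})-\kappa\gamma_t\langle\mathrm{Dec}(y_j),\Pi(u_{tj})\rangle\Big],\\\Phi_1&=-\sum_{t,j}\gamma_t\langle\theta_{tj},\Pi(y_j)\rangle,\\\Phi_2&=-A\sum_{t,j}\Pi(\zeta_{tj})\sum_wv_{tjw}\,\psi(u_{tj}-e_w).\end{aligned}$$
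The function $\Phi$ is affine in $(\theta,v)$. Write $|\theta|=\max\|\theta_{tj}\|$ and $|v|=\max|v_{tjw}|$.

We say that $(\theta,v)$ *encodes* $\chi\in\{0,1\}^T$ if there are addresses $w_{tj}$ with
$$\theta_{tj}\in\mathcal H_{w_{tj}},\qquad v_{tjw}=1[j=\chi_t,\ w=w_{tj}].$$

**Lemma 3.** There are absolute constants $A,\kappa,\eta>0$ for which the following hold.

(a) We have $\|\nabla\Phi\|\le C(|\theta|+\sqrt T(1+|v|))$, and $\nabla\Phi$ is $C(1+|\theta|+|v|)$-Lipschitz. If $|\theta|,|v|\le2$, then $\Phi(0)-\inf\Phi\le CT$.

(b) Replacing $(\theta,v)$ by $(\theta',v')$ changes each block of $\nabla\Phi$ by at most $C(|\theta-\theta'|+|v-v'|)$.

(c) Suppose $(\theta,v)$ encodes $\chi$. At any point where every block of $\nabla\Phi$ has norm at most $\eta$, we have $\zeta_{t,\chi_t}>1/2>\zeta_{t,1-\chi_t}$ for all $t$.

*Proof.* For (a) and (b), only the gated sums need attention. The other terms separate over cells or workspaces, and the bumps within a cell do not overlap.

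Write $\gamma_t=Y_t(\omega)^2$, where $Y:\mathbb R^T\to S^T$ is the spherical coordinate map. We have $\partial_tY=\Gamma_t\mathbf n_t$, where $\Gamma_t=\prod_{t'<t}\cos\omega_{t'}$. The vectors $\mathbf n_t$ are orthonormal, and $\mathbf n_t$ depends only on $\omega_t,\dots,\omega_T$. Thus $\|DY\|\le1$. Also $\|\nabla\Gamma_t\|\le1$, since $\Gamma_t$ is a coordinate of a smaller map of the same kind. Therefore
$$D^2Y[e,e]=\sum_te_t^2\,\partial_t^2Y+2\sum_te_t\langle\nabla\Gamma_t,e\rangle\mathbf n_t$$
has norm at most $3\|e\|^2$.

Each gated sum has the form $\langle Y,\mathrm{diag}(p_t)Y\rangle$. Its gradient and smoothness are therefore at most $C$ times a common bound on the values, gradients and smoothness of the $p_t$. This proves (a) and (b).

For (c), let $C_0\ge1$ bound $\|D\,\mathrm{Dec}\|$ and each flag derivative of the gated terms when $\kappa,|\theta|\le1$. Take
$$A=100(C_0+1),\qquad\kappa=\frac1{100C_0},\qquad\eta=\frac\kappa{100}.$$
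Put $\Psi_{tj}=\sum_wv_{tjw}\psi(u_{tj}-e_w)\in[0,1]$. The flag derivative and (4) give $|\zeta_{tj}-\Psi_{tj}|\le1/100$. In particular, the flags of unmarked cells are at most $1/100$.

Consider a marked cell, with key $e$, and drop its indices. Its register gradient is
$$-A\zeta\,\nabla\psi(u-e)+\kappa\big[\nabla h(u)-\gamma_tD\Pi(u)^\top\mathrm{Dec}(y_j)\big].\tag{5}$$
If $\zeta\in[1/4,3/4]$, the first term has norm at least $A/8$ and the second at most $3\kappa$. This is impossible. So no flag lies in $[1/4,3/4]$, and all gates are locally constant.

Suppose some marked flag is below $1/4$, and take the first such stage $t$. Then $\gamma_t=1$ and the other gates vanish. The workspace gradient and (4) give
$$\|y_j-\theta_{tj}\|\le\eta+3\kappa C_0<1/10,$$
so $\mathrm{Dec}(y_j)=e$. The flag derivative now gives $|\zeta-\Psi|\le\eta/A$. Substituting in (5),
$$\big\|-A\Psi\nabla\psi(u-e)+\kappa[\nabla h(u)-D\Pi(u)^\top e]\big\|\le5\eta.$$
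If $\|u\|>2$, the first term vanishes and (4) gives a contradiction. Otherwise both terms are nonnegative multiples of $u-e$, so $\|u-e\|\le5\eta/\kappa=1/20$. Then $\Psi>0.9$, contradicting $\zeta<1/4$. ∎

### 3.3 A Private Transcript Cannot Reveal the Secret

Form two teams of $n_0=\lfloor n/2\rfloor$ agents. A leftover agent receives fixed data. We share $(\theta,v)$ between the teams using angles modulo $2\pi$.

Choose $\chi$ uniformly. Independently for each cell, choose $w\in[K]$ uniformly, $c\in\mathcal C_w$ uniformly, and uniform angle vectors $a$ and $\varphi$ of lengths $k$ and $K$. Set $a'=a+\pi c$ and $\varphi'=\varphi$. If the cell is $(t,\chi_t)$, *mark* it by overwriting $\varphi_w=0$ and $\varphi'_w=\pi$. Then the cellwise formulas
$$\theta=\frac{e^{\mathrm ia}+e^{\mathrm ia'}}{2\sqrt k},\qquad v=\frac{\cos\varphi-\cos\varphi'}2$$
encode $\chi$.

Given the angles, each team member independently draws $M$ *hint samples* and $M'$ *mark samples*. Each sample is an array of independent signs covering all cells. For a parameter $\lambda\le1/2$, their means are as follows.

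| | Hint sample | Mark sample |
|---|---|---|
| Team 1 | $\lambda(\cos a,\sin a)$ | $\frac12\cos\varphi$ |
| Team 2 | $\lambda(\cos a',\sin a')$ | $-\frac12\cos\varphi'$ |

Each agent's dataset is a function of its samples, and all agents are normal.

**Lemma 4.** Suppose that, for every value of the angles, $Z$ has mutual information at most $I_1$ with each agent's hint samples and at most $I_2$ with its mark samples. There is an absolute $c_1>0$ such that, if
$$nM\lambda^2I_1\le c_1kT,\qquad nM'I_2\le c_1K,\tag{6}$$
then no function of $Z$ equals $\chi$ with probability above $0.55$.

*Proof.* **Step 1: Fisher information.** The probability of a transcript is a product of one factor per agent and a factor for the public coins. Averaging over samples gives
$$\Pr[Z=z\mid\text{angles}]=P_z(a,\varphi)\,Q_z(a',\varphi').$$
Each factor is smooth, and is either positive everywhere or identically zero. We discard transcripts of the latter kind.

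Let $S_i$ be the gradient, in the hint angles, of the log-likelihood of agent $i$'s samples. It is centered, and Hoeffding's lemma shows that Lemma 2 applies with $\nu=4M\lambda^2$.

We have $\nabla_a\log P_Z=\sum_i\mathbb E[S_i\mid Z]$, summed over team 1. Different agents' samples remain independent given $Z$, so these summands are orthogonal in $L^2$. The same argument applies to team 2, and to mark angles with $\nu=M'$. Thus, at every value of the angles,
$$\mathbb E\big[\|\nabla_a\log P_Z\|^2+\|\nabla_{a'}\log Q_Z\|^2\big]\le8c_1kT,\tag{7}$$
$$\mathbb E\big[\|\nabla_\varphi\log P_Z\|^2+\|\nabla_{\varphi'}\log Q_Z\|^2\big]\le2c_1K.\tag{8}$$

**Step 2: One stage receives little information.** Average (7) over the angles. Some stage $t$ contributes at most $8c_1k$, and hence at most $16c_1k$ conditionally on either value of $\chi_t$.

Fix $j\in\{0,1\}$ and condition on $\chi_t=1-j$, so that cell $(t,j)$ is unmarked. From now on, $a,a',c,w$ refer to this cell. Let $V$ collect all other hidden variables that define the angles, including this cell's mark angles. Then $V$ is independent of $(a,c)$.

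The uniform measure on $(\mathbb R/2\pi\mathbb Z)^k$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(p)\le\frac12\mathbb E[\|\nabla p\|^2/p]$ [25]. Apply it to $a\mapsto P_z(a)Q_z(a+\pi c)$ and sum over $z$. This gives
$$I(a;Z\mid c,V)\le16c_1k.$$
Write $a=\bar a+\pi X$ and $a'=\bar a+\pi X'$, where $\bar a\in[0,\pi)^k$ and $X'=X\oplus c$. Each of $X,X'$ is uniform on $\{0,1\}^k$ and independent of $(c,\bar a,V)$. Hence
$$I(X;Z\mid\bar a,V)\le16c_1k,\qquad I(X';Z\mid\bar a,V)\le16c_1k.\tag{9}$$

**Step 3: Neither team learns the address.** Fix $(\bar a,V,z)$. View the two factors as functions $P(X)$ and $Q(X')$, and let $p_z=\mathbb E[P(X)Q(X')]$.

Let $\mathcal A$ consist of the $\lceil2^ke^{-k/400}\rceil$ points with the largest values of $P$, and let $P^*$ be the least of those values. Define $\mathcal A'$ and $Q^*$ likewise. Let $\vartheta$ be the common density of these sets. By (3) and Parseval's identity, before conditioning on $z$,
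$$\Pr[X\in\mathcal A,\ X'\in\mathcal A']\ge\vartheta^2-e^{-k/100}\vartheta\ge\vartheta^2/2.$$
Consequently,
$$P^*Q^*\le2p_z/\vartheta^2.\tag{10}$$

Let $\tilde P,\tilde Q$ be $P,Q$ set to zero on $\mathcal A,\mathcal A'$, respectively. On the event that $X\notin\mathcal A$ and $X'\notin\mathcal A'$, the joint mass of $(X,w,z)$ is
$$2^{-k}K^{-1}\,\tilde P(X)\,\mathbb E_{c\in\mathcal C_w}\tilde Q(X\oplus c).$$
Replace the last expectation by the uniform mean of $\tilde Q$. This makes $w$ uniform and independent of $X$. By (3), Parseval's identity and (10), it changes the mass in $\ell_1$ by at most $e^{-k/100}P^*Q^*\le2e^{-k/200}p_z$.

Now average over $(\bar a,V,Z)$. By (9) and Fano's inequality, each of the events $X\in\mathcal A$ and $X'\in\mathcal A'$ has probability at most $(16c_1k+\log2)/\log(1/\vartheta)$. For small $c_1$ and large $k$, every set $W\subseteq[K]$ determined by $(a,V,Z)$ therefore satisfies
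$$\Pr[w\in W]\le\mathbb E|W|/K+0.01.\tag{11}$$
By symmetry, (11) also holds for sets determined by $(a',V,Z)$.

**Step 4: Few keys affect the likelihood.** Let $W_1$ contain the keys $w'$ for which $\log P_Z$ oscillates by more than $0.01$ as the single angle $\varphi_{tjw'}$ runs around the circle. Define $W_2$ from $Q_Z$ in the same way. These sets are determined by $(a,V,Z)$ and $(a',V,Z)$, respectively.

Fix $z$, $w'$, and all hidden variables except the uniform angle $\varphi_{tjw'}=\varphi'_{tjw'}$. With derivatives and means taken in that angle, put
$$g=\sqrt{P_zQ_z},\qquad\mathsf m=\mathbb Eg^2,\qquad\mathsf j=\mathbb E\,g^2\big[(\partial\log P_z)^2+(\partial\log Q_z)^2\big].$$
Since $\mathbb E(\partial g)^2\le\mathsf j/2$, the oscillation of $g$ is at most $5\sqrt{\mathsf j}$. If $\mathsf j\le10^{-7}\mathsf m$, then $g\ge\sqrt{\mathsf m}/2$ everywhere. Both logarithms then oscillate by at most $4\pi\sqrt{\mathsf j/\mathsf m}<0.01$.

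It follows that $\mathsf m\cdot1[w'\in W_1\cup W_2]\le10^7\mathsf j$. Sum over $z$ and $w'$, average, and use (8):
$$\mathbb E|W_1\cup W_2|\le2\cdot10^7c_1K.$$
For small $c_1$, inequality (11) now gives $\Pr[w\in W_1\cup W_2]\le0.03$.

**Step 5: A second mark goes unnoticed.** Mark cell $(t,j)$ as well. Whenever $w\notin W_1\cup W_2$, this multiplies the likelihood of the transcript by at least $e^{-0.02}$. The law of $Z$ therefore changes in total variation by at most $1-0.97e^{-0.02}<0.05$.

The experiment with both cells of stage $t$ marked is the same for $j=0$ and $j=1$. Hence the laws of $Z$ given $\chi_t=0$ and $\chi_t=1$ are within $0.1$. No guess of $\chi_t$ succeeds with probability above $0.55$. ∎

### 3.4 The Cost of Privacy

**Theorem 2** (Main lower bound). There is an absolute constant $C_*$ with the following property. Suppose that
$$d\ge C_*T_*\log(nmd),\qquad\text{and, in the DP setting,}\quad\delta\le\varepsilon^3(nmd)^{-4}.\tag{12}$$
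Then, even when $f=0$, we have $\mathcal E\gtrsim s^2T_*$. Explicitly,
$$\mathcal E\gtrsim L'\sqrt{\frac{L\Delta\,d}{n\rho}}\quad\text{(CGP)},\qquad\mathcal E\gtrsim\Big(\frac{GL\Delta\,d}{nm^2\varepsilon^2}\Big)^{2/3}\quad\text{(DP)}.$$

*Proof.* Take $T=\lfloor T_*\rfloor$ and $k=\lfloor d/8\rfloor$. Take $K=(nmd)^2$ for DP and $K=d^5$ for CGP. By (12), we have $K\le e^{k/40}$, and the $4k+2T(l+1)$ coordinates fit in $\mathbb R^d$. The constant $C_*$ is chosen last.

Each record $\xi$ will specify parameters $(\theta_\xi,v_\xi)$ and the loss
$$\ell(x;\xi)=\alpha R\,\Phi(x/R;\theta_\xi,v_\xi).$$
The leftover agent has zero parameters. Let $\hat\theta$ be the average of all hint samples divided by $\lambda\sqrt k$, and let $\hat v$ be twice the average of all mark samples. These estimates are unbiased for $\theta$ and $v$. We will arrange that
$$F(x)=\alpha R\,\Phi(x/R;\hat\theta,\hat v),\qquad\alpha\asymp s\sqrt T.$$

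Suppose that $|\hat\theta-\theta|$ and $|\hat v-v|$ are below a sufficiently small constant with probability $0.95$, and that the datasets are admissible on this event. By Lemma 3(b,c), any $\hat x$ with $\|\nabla F(\hat x)\|\le\alpha\eta/2$ then reveals $\chi$. A protocol with this accuracy would recover $\chi$ with probability at least $0.95\cdot0.75>0.55$. It therefore suffices to verify concentration, admissibility and (6).

In both settings $M'\ge d$, so Hoeffding's inequality and a union bound give the concentration of $\hat v$.

*The DP setting.* For small constants $c_2,c_3$, put
$$\mu=\frac{c_2}\varepsilon\sqrt{\frac{dT}n},\quad M=\lceil2\mu\rceil,\quad\lambda=\frac\mu M,\quad M'=md,$$
$$B=\frac{nm}{2n_0\mu},\quad\alpha=\frac{c_3G}B,\quad R=\frac GL.$$
Since $\mu/m=c_2s\sqrt T/G\le c_2/\sqrt T$, we have $M\le m$, $B\ge\sqrt T$ and $\alpha\asymp s\sqrt T$.

Each of an agent's first $M$ records contains one hint sample, and $\theta_\xi$ is $B/\sqrt k$ times that sample. The remaining records have $\theta_\xi=0$. Every record contains $d$ mark samples, and $v_\xi$ is $n/n_0$ times their mean. The parameters then average to $(\hat\theta,\hat v)$.

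By Lemma 3(a), each loss has gradient at most $C\alpha B\le G$ and smoothness at most $C\alpha B/R\le L$. On the concentration event, the gap is at most $C\alpha RT\le\Delta$.

Since $n\mu^2\ge c_2^2dT$ and $n\mu\ge c_2\sqrt{dT}$,
$$\sum_{t,j}\mathbb E\|\hat\theta_{tj}-\theta_{tj}\|^2\le\frac{2T(2\mu+1)}{n_0\mu^2}\le\frac C{c_2^2}\sqrt{\frac Td}.$$
For large $C_*$, Markov's inequality gives the concentration of $\hat\theta$.

A record has at most $(nmd)^4$ bits. By Lemma 1(b) and (12), its mutual information with $Z$, given all other records, is at most $C\varepsilon^2$. Records are independent given the angles, so the chain rule gives $I_1\le CM\varepsilon^2$ and $I_2\le Cm\varepsilon^2$. Thus
$$nM\lambda^2I_1\le Cn\mu^2\varepsilon^2=Cc_2^2dT,\qquad nM'I_2\le Cnm^2d,$$
and (6) follows.

*The CGP setting.* Take $\lambda=1/2$, $M'=d$, and $M$ a large absolute constant. Then $k\|\hat\theta_{tj}-\theta_{tj}\|^2$ is a sum of $2k$ bounded independent variables, each with mean at most $2/M$. Hoeffding's inequality gives the required concentration.

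Define an agent's parameters by applying the formulas for $\hat\theta,\hat v$ to its own samples and multiplying by $n/(2n_0)$. They range over finite lists $(\theta^{(p)})_p$ and $(v^{(p')})_{p'}$, with norms at most $5$. Choose enough unit vectors $o_p$ at pairwise distance at least $1$. For a Euclidean record $\xi=(\xi_1,\xi_2)$, define
$$\theta_\xi=\sum_p\psi(\xi_1/r_1-o_p)\,\theta^{(p)},\qquad v_\xi=\sum_{p'}\psi(\xi_2/r_2-o_{p'})\,v^{(p')}.$$
An agent with parameters $(\theta^{(p)},v^{(p')})$ holds $m$ copies of $(r_1o_p,r_2o_{p'})$. Set
$$\alpha=c_2s\sqrt T,\qquad R=C\alpha/L,\qquad r_1=C\alpha/L',\qquad r_2=r_1\sqrt T.$$
By Lemma 3 and linearity of $\Phi_1,\Phi_2$ in their parameters, the gradient is $L$-Lipschitz in $x$ and $L'$-Lipschitz in $\xi$. For small $c_2$, the gap is at most $C\alpha^2T/L\le\Delta$. The heterogeneity is at most $C\alpha^2T\le L\Delta\le\tau^2$.

Changing only the hint samples moves a dataset by at most $2r_1$. Changing only the mark samples moves it by at most $2r_2$. Condition on all other samples and apply Lemma 1(a). This gives $I_1\le4\rho r_1^2$ and $I_2\le4\rho r_2^2$. Therefore
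$$nM\lambda^2I_1\le Cc_2^2dT,\qquad nM'I_2\le Cc_2^2d^2T^2,$$
and (6) follows again. ∎

### 3.5 The Cost of Byzantine Agents

**Theorem 3.** In both settings, $\mathcal E\gtrsim\min\{L\Delta,\ H+\beta^2s_0^2\}$.

*Proof.* Assume $f\ge1$ and use $\ell(x;\xi)=\phi(x_1)-\xi x_1$. For CGP, take $\phi(t)=Lt^2/2$ and regard $\xi/L'$ as the record. For DP, let $\phi'(t)$ be $Lt$ clipped to $[-G/2,G/2]$, and require $|\xi|\le G/2$. A normal mean $\bar\xi$ gives gradient $\phi'(x_1)-\bar\xi$ and gap $\bar\xi^2/(2L)$.

*Heterogeneity* (as in [11]). Let $f$ agents act as if all their records were $g$, and give the others zeros. The normal mean is $\beta g$ if these agents are normal and $0$ if they are Byzantine. The transcript law is the same in both cases, so $\mathcal E\ge(\beta g)^2/4$. Taking the largest admissible $g$ gives $\mathcal E\gtrsim\min\{L\Delta,H\}$.

*Manipulation.* We combine a contamination argument [26] with a decomposition of interactive systems [27]. Suppose that an agent's transcripts on two datasets have total variation distance at most $\varpi$ in every environment. For a history, let $p^0,p^1$ be the products of the probabilities of that agent's own messages.

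Define $e=\min(p^0,p^1)$ on complete transcripts. Extend it backward by summing over the agent's moves and minimizing over all other moves. Its value at the empty history is $1-\varpi'$ for some $\varpi'\le\varpi$.

Now define $\tilde e$ forward from that value. Split it in proportion to $e$ at the agent's moves, and copy it at other moves. Then $\tilde e\le e\le\min(p^0,p^1)$. Each of $p^0-\tilde e$ and $p^1-\tilde e$ is therefore $\varpi'$ times a valid strategy. Thus, on either dataset, the same behavior
$$(p^0+p^1-\tilde e)/(1+\varpi')$$
results from making the agent Byzantine with probability at most $\varpi$.

Apply this independently to $n_1$ agents, whose records are all $0$ in one execution and all $g$ in the other. The remaining agents hold zeros. If $n_1\varpi\le f/10$, there are at most $f$ Byzantine agents with probability at least $0.9$. If also $n_1\ge2f$, the second normal mean then lies between $n_1g/(2n)$ and $n_1g/n$. The transcript laws coincide and $0.9\cdot0.75>1/2$, so $\mathcal E\gtrsim(n_1g/n)^2$.

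For CGP, take $n_1=n$ and $g=\min\{\beta s_0/10,\sqrt{L\Delta}\}$. Pinsker's inequality gives $\varpi\le\beta/10$.

For DP, the heterogeneity bound suffices if $m\varepsilon\ge1/40$. Otherwise, $\varpi\le m(\varepsilon+\delta)\le2m\varepsilon$; we may assume $\delta\le\varepsilon$ here, as in (12), and we state the DP claim only in that range. Take
$$n_1=\min\{n,\lfloor f/(20m\varepsilon)\rfloor\},\qquad g=\min\{G/2,\ n\sqrt{L\Delta}/n_1\}.$$
Both choices give $\mathcal E\gtrsim\min\{L\Delta,\beta^2s_0^2\}$. ∎

### 3.6 Optimal Trade-off between Privacy, Resilience and Accuracy

**Theorem 4** (Optimal trade-off). Assume (2) and (12), and put
$$\mathcal B=\min\{L\Delta,\ s^2T_*+\beta^2s_0^2+H\}.$$
In both settings,
$$c\,\mathcal B\le\mathcal E\le C\Lambda^2\Lambda_\delta\,\mathcal B.$$
Under CGP with $f=0$, the bounds match up to absolute constants.

*Proof.* Combine Theorems 1–3, and note that the output $\hat x=0$ has error at most $2L\Delta$. ∎

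**Remark 2.** Theorem 2 places no restriction on the noise or the aggregation rule. In particular, the correlated noise proposed in [1] cannot improve the worst-case rate. Without attackers, halving the gradient norm takes $16$ times as many agents in the CGP setting and $8$ times as many in the DP setting. Mean estimation needs only $4$ times as many.

The lower bound also applies to a broad class of centralized methods.

**Corollary 1** (Gaussian sum queries). A curator with $2m$ records makes finitely many adaptive, vector-valued queries $q_t$. It accesses the data only by reading $\sum_jq_t(\xi_j)+\mathcal N(0,I)$ to finite precision. Suppose that $\sum_t\|q_t(\xi)-q_t(\xi')\|^2\le\varepsilon^2$ on every run, for all $\xi,\xi'$. Under Assumptions 1 and 3, condition (2), and the dimension condition in (12) with $n=2$, its worst-case error is at least $c\,(GL\Delta d/(m^2\varepsilon^2))^{2/3}$.

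*Proof.* Give half the records to each of two agents. Each posts its own sum plus $\mathcal N(0,I/2)$. With sufficiently fine rounding, this simulates the curator up to arbitrarily small total variation, which the gap between $0.95\cdot0.75$ and $0.55$ absorbs. Changing one record changes the transcript by at most $\varepsilon^2$ in KL divergence. By Lemma 1(a), this gives the per-record information bound, which is the only use of DP in Theorem 2. ∎

**Remark 3.** The queries in Corollary 1 may involve function values, gradients or higher derivatives. Some restriction on a curator is necessary. For normalized losses, the method of [5] has squared error $\tilde O(d^{4/3}/(m\varepsilon)^2)$, which is polynomially below our bound when $m\varepsilon$ is polynomially larger than $d$. Splitting a dataset between just two agents who do not trust each other therefore changes the optimal rate polynomially.

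## 4 CONCLUSIONS

We characterized the optimal accuracy of private Byzantine-resilient non-convex DML in high dimension, under both CGP and DP. Non-convexity multiplies the cost of privacy by $T_*$ for every protocol. Up to logarithms, it leaves the cost of Byzantine agents unchanged.

Several questions remain. The characterization is restricted to (2) and (12), so it does not cover low dimension or, under CGP, small heterogeneity. It does not cover an unrestricted trusted curator, secret channels or computational privacy. Finally, we give no polynomial-time implementation of the aggregation rule when $f>0$.
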